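# Minimax Rates for Higher Order Moment Functions of Sparse Longitudinal Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate, in integrated squared error, for the moment function of any order $k\ge3$ of a random curve. Each of $n$ strongly mixing subjects is measured with noise at a fixed number $N\ge k$ of random times. The curves are bounded, the errors are centred and sub-exponential, and the moment functions of orders $2$ and $k$ are $\beta$-Hölder. The lower bounds use Gaussian errors and a sufficiently large Hölder radius. No weighted average of raw products does better than $n^{-2\beta/(2\beta+k)}$. When the mixing coefficients are $O(1/j)$, the minimax rate is faster by a power of $n$, and its exponent exceeds $\min\{1/2,\,2\beta/(3\beta+1)\}$ for every $k$. For $k=3$ and $\beta=2$ the rate is exactly $n^{-2/3}(\log n)^{1/3}$. Under corresponding smoothness assumptions, the same rates hold for the $k$-point distribution functions of the measurements.

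**Keywords:** longitudinal data, strong mixing, weighted averages, moment functions, minimax rate, curse of dimensionality

## 1. Introduction

We determine how accurately the within-subject moment functions
$$M_k(t_1,\dots,t_k)=\mathbb E\,X(t_1)\cdots X(t_k),\qquad k\ge3,$$
of a random curve $X$ can be estimated from sparse longitudinal data. These functions describe how $X$ departs from a Gaussian process, and $M_4$ enters the asymptotic variance of covariance estimators (Zhang & Wang, 2016). The usual estimator is a kernel weighted average of products of $k$ measurements on one subject.

Yao (2007) obtained the limit law of such averages for $k=2$, and Soro & Hili (2012) passed to $k=3$. Soro, Hili & Diagana (2018) considered averages of general functions of pairs of measurements when the subjects are strongly mixing. These works treat the problem as smoothing in $k$ variables. With $\beta$ derivatives, this leads to the squared error $n^{-2\beta/(2\beta+k)}$ of Stone (1982), whose exponent tends to zero as $k$ grows. The minimax results known to us concern $k\le2$. For the covariance, Cai & Yuan (2010) treat curves in a reproducing kernel space, Berger & Holzmann (2024) a common design, and Yan & Yao (2026) a bivariate approximation class.

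In this paper, we show that the $k$-variate smoothing rate is not optimal for any $k\ge3$, and we find the optimal one. Put $\beta_k=(k-1)/(k-2)$ and $\gamma=\min(\gamma_1,\gamma_2)$, where
$$\frac2{\gamma_1}=2+\frac1\beta+\frac{k-1}{\beta+k-1},\qquad \frac2{\gamma_2}=2+\frac{2k}{2\beta+k-1}. \tag{1}$$
One checks that $\gamma_1\le\gamma_2$ exactly when $\beta\le\beta_k$. Define
$$r_n=\begin{cases}n^{-\gamma},&\beta\ne\beta_k,\\ n^{-\gamma}\log n,&\beta=\beta_k,\ k\ge4,\\ n^{-2/3}(\log n)^{1/3},&\beta=2,\ k=3.\end{cases} \tag{2}$$

Suppose that the number of visits is fixed, the curves are bounded, the errors are centred and sub-exponential, and the mixing coefficients are $O(j^{-\rho})$. Suppose also that $M_2$ and $M_k$ lie in a sufficiently large $\beta$-Hölder ball. We prove that the minimax risk is then of order $r_n+n^{-\rho}$.

By (1), $\gamma>2\beta/(2\beta+k)$, and $\gamma$ decreases to the positive limit $\min\{1/2,\,2\beta/(3\beta+1)\}$ as $k\to\infty$. Thus, for $\beta\ge1$ and $\rho>1/2$, moment functions of every order can be estimated with $L^2$ error $o(n^{-1/4})$. For $\beta=2$ and $\rho\ge1$ the exponents are as follows.

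| order $k$ | 3 | 4 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| weighted averages, at best | 4/7 | 1/2 | 2/5 | 2/7 | 0 |
| minimax exponent $\gamma$ | 2/3 | 7/11 | 3/5 | 13/23 | 1/2 |

No rank condition is assumed. The gain has two sources:

- A moment function is an average of products. At resolution $2^{-j}$, a product has about $k2^j$ degrees of freedom instead of $2^{jk}$.
- Smoothness of $M_2$ forces the fine scales of each factor to be small in mean square.

Under the least favourable laws, a small proportion of the subjects have rough curves.

Several ingredients come from other work. Dimension-free rates for convex hulls go back to Maurey's argument (see Barron, 1993). Rank-one atoms with bounded entries are used in tensor completion by Yuan & Zhang (2017) and Ghadermarzy, Plan & Yilmaz (2019). Trace bounds for smooth positive definite kernels are classical (Reade, 1983), and our least squares argument is a version of the offset method of Liang, Rakhlin & Sridharan (2015). Fast rates under an assumed low rank were obtained for covariances by Koltchinskii, Lounici & Tsybakov (2015) and for densities by Vandermeulen & Ledent (2021).

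Our lower bound is for fixed $N$, and our constants depend on $k$. The estimator uses $\beta$ and the radius of the class. It solves a finite-dimensional convex problem, but we do not claim that it can be computed in polynomial time.

Section 2 gives the model and the assumptions. Section 3 contains the results and their proofs.

## 2. Model and Some Assumptions

We observe $(T_{ir},U_{ir})$, where
$$U_{ir}=X_i(T_{ir})+\epsilon_{ir},\qquad 1\le i\le n,\ 1\le r\le N. \tag{3}$$
Assume that

- the integers $k\ge3$ and $N\ge k$ are fixed;
- $(X_i)$ is a strictly stationary sequence of jointly measurable random functions on $[0,1]$, each distributed as $X$;
- the times $T_{ir}$ are i.i.d. with an unknown density $f$, and the errors $\epsilon_{ir}$ are i.i.d. with an unknown law;
- the curves, the times and the errors are mutually independent.

For a given measurable $\psi:\mathbb R^k\to\mathbb R$, the target is
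$$\theta(t)=\mathbb E\,\psi\big(X(t_1)+\epsilon_{11},\dots,X(t_k)+\epsilon_{1k}\big),\qquad t\in[0,1]^k. \tag{4}$$
If $\psi(u)=u_1\cdots u_k$ and the errors are centred, then $\theta=M_k$. If $\psi(u)=\prod_a\mathbf 1\{u_a\le y_a\}$, then $\theta$ is the $k$-point distribution function at $y$.

By a *weighted average* we mean any estimator
$$\hat\Theta(t)=w_0(t)+\sum_{i=1}^n\ \sum_{r_1,\dots,r_k\ \text{distinct}}w_{i,r_1,\dots,r_k}(t)\,\psi(U_{ir_1},\dots,U_{ir_k}) \tag{5}$$
whose weights depend only on $t$ and on the observation times. This includes kernel and local polynomial estimators whose bandwidths do not depend on the responses.

Let $\beta>0$ and $m=\lceil\beta\rceil-1$. Write $\|g\|_\beta$ for the maximum of two sets of quantities: the supremum norms of the derivatives of $g$ of order at most $m$, and the $(\beta-m)$-Hölder constants of those of order $m$. Write $\|g\|$ for the Lebesgue $L^2$ norm. The mixing coefficients are
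$$\alpha(j)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge j)\big\}.$$

Fix $L\ge1$ and $\rho>0$. Let $\mathcal P$ be the class of models satisfying the following assumptions.

**(H1)** $1/L\le f\le L$.

**(H2)** With $T_i=(T_{i1},\dots,T_{ik})$ and $V_i=\psi(U_{i1},\dots,U_{ik})$, almost surely $\mathbb E[\exp(|V_i|^{1/k}/L)\mid X_i,T_i]\le2$.

**(H3)** $\|\theta\|_\beta\le L$.

**(H4)** One of the following holds.

(i) $\psi(u)=\prod_a\psi_a(u_a)$, and the functions $F_a(t)=\mathbb E[\psi_a(X(t)+\epsilon)\mid X]$ satisfy $|F_a|\le L$ and $\|\mathbb E\,F_a\otimes F_a\|_\beta\le L$.

(ii) $|\psi|\le L$, and the errors have a density $p$ with $p(u-X(t))\le L\nu(u)$ for some positive probability density $\nu$. Moreover, $g_u(s,t)=\mathbb E\,p(u-X(s))\,p(u-X(t))$ satisfies $\int\|g_u\|_\beta\,\nu(u)^{-1}du\le L$.

**(H5)** $\alpha(j)\le Lj^{-\rho}$ for $j\ge1$.

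The lower bound uses one more assumption.

**(H6)** The function $\psi$ is bounded, or is a product of functions of at most linear growth. For some $\sigma>0$, the function $\Psi(x)=\mathbb E\psi(x+\epsilon)$, with $\epsilon\sim\mathcal N(0,\sigma^2I_k)$, satisfies $\partial_1\cdots\partial_k\Psi(0)\ne0$.

**Comments on the assumptions.** For $\theta=M_k$, assumptions (H2)–(H4) hold with a suitable $L$ if the curves are bounded, the errors are centred and sub-exponential, and $M_2$ and $M_k$ are $\beta$-Hölder. For the distribution function, they ask only that the two-point and $k$-point distribution functions be $\beta$-Hölder in the times; the curves may then be unbounded. Both examples satisfy (H6).

Assumption (H4)(ii) admits any bounded $\psi$. It is a smoothness condition on the joint density of two measurements, of the kind used by Soro, Hili & Diagana (2018). Their mixing condition implies (H5) with $\rho=1$ and a suitable $L$. No smoothness of $f$ is required.

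## 3. Main Results: Upper Bound, Lower Bound and Minimax Rate

We first bound the risk from above and from below, and then draw the two main conclusions. Throughout, $n$ is sufficiently large.

### 3.1 Upper Bound

In this subsection, constants depend only on $k,\beta,L,\rho$.

Let $\mathcal M$ be the set of functions $\vartheta$ on $[0,1]^k$ with $\|\vartheta\|_\beta\le L$ that can be written as
$$\vartheta=\mathbb E\,F_1\otimes\cdots\otimes F_k,\qquad |F_a|\le L^3,\qquad \|\mathbb E\,F_a\otimes F_a\|_\beta\le L^3, \tag{6}$$
for some jointly measurable random functions $F_1,\dots,F_k$ on $[0,1]$.

Let $P_j$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $m$ on each dyadic interval of length $2^{-j}$. Put $P_{-1}=0$ and $Q_j=P_j-P_{j-1}$. These operators are uniformly bounded in supremum norm.

Choose an integer $J$ with $2^J\asymp n^{\gamma/(2\beta)}$. Let $\mathcal G$ be the closure of $\{P_J^{\otimes k}\vartheta:\vartheta\in\mathcal M\}$. This is a compact convex set of functions bounded by a constant $B$. The estimator $\hat\theta$ is a measurable minimizer over $\mathcal G$ of
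$$R_n(g)=\frac1n\sum_{i=1}^n\big(V_i-g(T_i)\big)^2. \tag{7}$$

**Lemma 1** *Under (H3) and (H4), $\theta\in\mathcal M$. For every $\vartheta\in\mathcal M$ and every representation (6),*
$$\|\vartheta-P_J^{\otimes k}\vartheta\|_\infty\le C2^{-\beta J},\qquad \mathbb E\|Q_jF_a\|^2\le C2^{-\beta j}. \tag{8}$$
*If $\beta=2$, then also*
$$\sum_{j\ge0}4^j\,\mathbb E\|Q_jF_a\|^2\le C. \tag{9}$$

**Proof.** Under (H4)(i), the representation (6) follows from the independence of the errors. Under (H4)(ii), draw $Y\sim\nu^{\otimes k}$ independently of $X$, put $F_a(t)=p(Y_a-X(t))/\nu(Y_a)$, and multiply $F_1$ by $\psi(Y)$. Then (6) holds.

The first bound in (8) is Taylor's formula on each dyadic cube. The second is immediate for $j=0$. For $j\ge1$, the range of $Q_j$ has an orthonormal basis of $(m+1)2^{j-1}$ functions $e$. Each is supported on an interval of length $2^{1-j}$ and is orthogonal to polynomials of degree at most $m$. Subtracting a Taylor polynomial from $\Sigma=\mathbb E\,F_a\otimes F_a$ gives
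$$\mathbb E\langle F_a,e\rangle^2=\iint\Sigma(s,t)e(s)e(t)\,ds\,dt\le C2^{-\beta j}\|e\|_{L^1}^2\le C2^{-\beta j-j}.$$
Summing over $e$ proves (8).

Now let $\beta=2$. Since $\Sigma$ has a Lipschitz gradient, $\mathbb E(F_a(t+h)-F_a(t))^2\le Ch^2$. By Fatou's lemma, $F_a$ has almost surely a weak derivative in $L^2$, and $\mathbb E\|F_a'\|^2\le C$.

Expand $F_a'$ in the Haar basis, and let $c_l$ be the Euclidean norm of its coefficients on intervals of length $2^{-l}$. The primitives of the normalized Haar functions of that level have disjoint supports and norms at most $2^{-l}$. They lie in the range of $P_j$ when $l<j$. Hence
$$2^j\|F_a-P_jF_a\|\le\sum_{l\ge j}2^{j-l}c_l.$$
Young's inequality gives $\sum_j4^j\|F_a-P_jF_a\|^2\le4\|F_a'\|^2$. Since $\|Q_{j+1}F_a\|\le\|F_a-P_jF_a\|$, (9) follows. □

**Theorem 1** *Under assumptions (H1)–(H5),*
$$\mathbb E\|\hat\theta-\theta\|^2\le C\,(r_n+n^{-\rho}). \tag{10}$$

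**Proof.**

- **Reduction to a linear process.**

Put $\theta_i(t)=\mathbb E[V_i\mid X_i,T_i=t]$ and $\bar\theta=n^{-1}\sum_i\theta_i$. The functions $\theta_i$ are bounded, by (H2), and have mean $\theta$. For bounded variables $\xi,\xi'$ that are $j$ steps apart, $|\mathrm{Cov}(\xi,\xi')|\le4\alpha(j)\|\xi\|_\infty\|\xi'\|_\infty$ (Hall & Heyde, 1980, Theorem A.5). Since $\gamma<1$, this gives
$$\mathbb E\|\bar\theta-\theta\|^2\le\frac Cn\Big(1+\sum_{j<n}\alpha(j)\Big)\le C(n^{-\rho}+n^{-\gamma}). \tag{11}$$

Given all the curves, the pairs $(T_i,V_i)$ are independent. The conditional mean $R(g)$ of $R_n(g)$ equals $\|g-\bar\theta\|_f^2$ plus a term free of $g$. Here $\|\cdot\|_f$ is the $L^2(f^{\otimes k})$ norm, which is equivalent to $\|\cdot\|$ by (H1).

Let $g_0=P_J^{\otimes k}\theta$ and $D(g)=(R-R_n)(g)-(R-R_n)(g_0)$. Since $R_n(\hat\theta)\le R_n(g_0)$,
$$\tfrac12\|\hat\theta-g_0\|_f^2\le\|\hat\theta-\bar\theta\|_f^2+\|g_0-\bar\theta\|_f^2\le2\|g_0-\bar\theta\|_f^2+D(\hat\theta).$$
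Therefore
$$\tfrac14\|\hat\theta-g_0\|_f^2\le2\|g_0-\bar\theta\|_f^2+\sup_{g\in\mathcal G}\big\{D(g)-\tfrac14\|g-g_0\|_f^2\big\}. \tag{12}$$

Let $\eta_i$ be independent random signs. We use the contraction principle in the following form (Meir & Zhang, 2003, Lemma 5). If $\phi_i$ is $c_i$-Lipschitz and $H$ is any function, then
$$\mathbb E\sup_g\Big\{\sum_i\eta_i\phi_i(g_i)+H(g)\Big\}\le\mathbb E\sup_g\Big\{\sum_i\eta_ic_ig_i+H(g)\Big\}.$$
The map $x\mapsto(V_i-x)^2$ is $2W_i$-Lipschitz on $[-B,B]$, where $W_i=|V_i|+B$. Symmetrization given the curves, followed by contraction, therefore allows us to replace $D(g)$ by $4n^{-1}\sum_i\eta_iW_i(g-g_0)(T_i)$ in the expectation of (12).

Put $\tau=(\log n)^{k+1}$. By (H2), $\mathbb E\,W_i\mathbf 1\{W_i>\tau\}\le C/n$, so we may truncate $W_i$ at a cost of $C/n$. Define
$$Z(g)=\frac4n\sum_i\eta_iW_i\mathbf 1\{W_i\le\tau\}\,g(T_i).$$
In view of (8), (11) and (12), it remains to prove, for a given constant $c>0$, that
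$$\Xi:=\mathbb E\sup_{g\in\mathcal G}\big\{Z(g-g_0)-c\|g-g_0\|^2\big\}\le Cr_n. \tag{13}$$

- **Decomposition by the two finest scales.**

Expand $P_J^{\otimes k}=\sum Q_{j_1}\otimes\cdots\otimes Q_{j_k}$. For each term, let $j$ be the largest index and $a$ the first position where it occurs. Let $l$ be the largest of the remaining $k-1$ indices and $a'$ the first remaining position where it occurs.

Collecting the terms with the same $b=(a,a',l,j)$ gives $P_J^{\otimes k}=\sum_b\Pi_b$, a sum of mutually orthogonal projections. Each $\Pi_b$ is a tensor product of $Q_j$ in position $a$, $Q_l$ in position $a'$, and $P_l$ or $P_{l-1}$ in every other position. Its rank is at most $C2^{(k-1)l+j}$. There are at most $k^2$ blocks for each pair $0\le l\le j\le J$.

Let $\mathcal S$ be any set of pairs $(l,j)$, and let $\Pi_{\mathcal S}$ be the sum of the corresponding blocks. If $(e)$ is an orthonormal basis of the range of $\Pi_{\mathcal S}$, then
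$$Z(\Pi_{\mathcal S}g)-c\|g\|^2\le\frac1{4c}\sum_eZ(e)^2.$$
By (H1) and (H2), $\mathbb E\,Z(e)^2\le C/n$. Hence
$$\Xi\le C\sum_{(l,j)\in\mathcal S}A_{lj}+2\,\mathbb E\sup_{g\in\mathcal G}\sum_{b:\,(l,j)\notin\mathcal S}|Z(\Pi_bg)|,\qquad A_{lj}=\frac{2^{(k-1)l+j}}n. \tag{14}$$

- **The size of $Z$ on one block.**

Let $\delta_0,\dots,\delta_J$ be positive numbers, chosen below. Give each factor space of $\Pi_b$ a norm:

$$\max(\|v\|_\infty,\|v\|/\delta_j)\ \text{ in position }a,\qquad \max(\|v\|_\infty,\|v\|/\delta_l)\ \text{ in position }a',\qquad \|v\|_\infty\ \text{ elsewhere}.$$

Let $Z_b$ be the supremum of $|Z(v_1\otimes\cdots\otimes v_k)|$ over the product of the unit balls.

Each factor space has dimension at most $C2^j$. Its unit ball therefore has a $1/(2k)$-net, for its own norm, with at most $\exp(C2^j)$ points. By multilinearity, $Z_b$ is at most twice the maximum over the product of these nets.

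Fix a point of this product and condition on the curves. Then $Z(v_1\otimes\cdots\otimes v_k)$ is a sum of independent centred variables bounded by $4\tau/n$. Its variance is at most $C\delta_l^2\delta_j^2/n$, because the coordinates of $T_i$ are independent. Bernstein's inequality and a union bound give, for $x\ge1$,
$$\mathbb P(Z_b>Cx\,u_{lj})\le2e^{-x2^j},\qquad u_{lj}=\delta_l\delta_j\sqrt{2^j/n}+\tau2^j/n.$$
Summing over $b$ shows that $Z^*=\max_bZ_b/u_{lj}$ satisfies $\mathbb EZ^*\le C$.

Now let $g=P_J^{\otimes k}\vartheta$, with $\vartheta$ as in (6), and put
$$y_j^2=1+\delta_j^{-2}\max_a\mathbb E\|Q_jF_a\|^2.$$
The function $\Pi_bg$ is the expectation of the tensor product of the projected factors, and each projected factor is bounded. Apply the Cauchy–Schwarz inequality to the factors in positions $a$ and $a'$. This gives
$$|Z(\Pi_bg)|\le C\,Z^*\,u_{lj}\,y_l\,y_j. \tag{15}$$
Such functions $g$ are dense in $\mathcal G$, so they suffice in (14).

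In both cases below, $y_j^2\le CJ$. The second term of $u_{lj}$ then contributes at most $CJ^2\tau2^J/n$ to (14). This is $o(n^{-\gamma})$, because $\gamma\le\gamma_1<2\beta/(2\beta+1)$.

- **Summation when $(k,\beta)\ne(3,2)$.**

Take $\delta_j=2^{-\beta j/2}$, so that $y_j\le C$ by (8). Put
$$B_{lj}=2^{-\beta l/2+(1-\beta)j/2}n^{-1/2},\qquad\mathcal S=\{(l,j):A_{lj}\le B_{lj}\}.$$
Then (14) and (15) give $\Xi\le C\sum_{l\le j\le J}\min(A_{lj},B_{lj})+o(n^{-\gamma})$.

For fixed $j$, as a function of real $l$, the quantity $A_{lj}$ increases geometrically and $B_{lj}$ decreases geometrically. They cross at the value
$$H_j=2^{\kappa j}\,n^{-(\beta+k-1)/(\beta+2k-2)},\qquad\kappa=\frac{k-1-\beta(k-2)}{\beta+2k-2}.$$
Also $\sum_{l\le j}A_{lj}\le C2^{kj}/n$. Thus
$$\Xi\le C\sum_{j\le J}\min\big(H_j,\,2^{kj}/n\big)+o(n^{-\gamma}).$$

If $\beta<\beta_k$, then $\kappa>0$, and the sum is at most $CH_J\asymp n^{-\gamma_1}$.

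If $\beta>\beta_k$, then $\kappa<0$. The two sequences cross at $2^j=n^{1/(2\beta+2k-1)}$, and the sum is at most $Cn^{-\gamma_2}$.

If $\beta=\beta_k$, then $H_j=n^{-\gamma}$ for every $j$, and the sum is at most $Cn^{-\gamma}\log n$.

- **Summation when $(k,\beta)=(3,2)$.**

Take $\delta_j=2^{-j}J^{-1/2}$. By (9), $\sum_{j\le J}y_j^2\le CJ$. Define $S$ by $2^S=(\sqrt n/J)^{2/3}$, and let $\mathcal S=\{(l,j):2l+j\le S\}$. The first sum in (14) is at most $CJ2^S/n$.

The matrix with entries $2^{-(2l+j)/2}\mathbf 1\{2l+j>S\}$ has row and column sums at most $C2^{-S/2}$. By Schur's test,
$$\sum_{(l,j)\notin\mathcal S}\delta_l\delta_j\sqrt{2^j/n}\;y_ly_j\le\frac{C2^{-S/2}}{J\sqrt n}\sum_{j\le J}y_j^2\le\frac{C2^{-S/2}}{\sqrt n}.$$
Both contributions are of order $J^{1/3}n^{-2/3}$. This proves (13) and the theorem. □

### 3.2 Lower Bound

From now on, the design is uniform and the errors are $\mathcal N(0,\sigma^2)$, with density $\varphi$. Constants depend only on $k,\beta,N,\sigma,\psi$. Using (H6), fix $c_0\in(0,1]$ such that $\partial_1\cdots\partial_k\Psi$ does not vanish on $[-c_0,c_0]^k$.

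Let $b$ be a nonzero $C^\infty$ function supported in $(0,1)$, with $|b|\le1$, $b\ge0$ on $(0,1/2)$ and $b(1-t)=-b(t)$. Let $\chi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. For a dyadic interval $A$, let $b_A$ and $\chi_A$ be these functions transported to $A$, with their heights unchanged. Fix $k$ disjoint dyadic intervals $\Omega_1,\dots,\Omega_k$ of length $2^{-k}$.

Call a pair of integers $(l,j)$ *admissible* if $k\le l\le j\le l+(k-1)l/\beta$. For such a pair, put
$$I=2^{l-k},\qquad\lambda=2^{-\beta(j-l)/2}.$$
Admissibility gives $\lambda\le1$ and $I^{-(k-1)/2}\le C\lambda$.

For $a<k$, let $\mathcal A_a$ be the set of the $I$ dyadic intervals of length $2^{-l}$ in $\Omega_a$. Let $\mathcal B$ be the set of dyadic intervals of length $2^{-j}$ in $\Omega_k$. Take parameters $\omega_{\mathbf A,B}\in[-1,1]$, indexed by $\mathbf A\in\mathcal A_1\times\cdots\times\mathcal A_{k-1}$ and $B\in\mathcal B$.

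Draw independent symmetric signs $\xi_A$ for $A\in\bigcup_a\mathcal A_a$, and put
$$\xi_{\mathbf A}=\prod_{a<k}\xi_{A_a},\qquad S_B=I^{-(k-1)/2}\sum_{\mathbf A}\omega_{\mathbf A,B}\,\xi_{\mathbf A}.$$
Given $\xi$, draw independent signs $\zeta_B$ with means $\sin S_B$. Let $\mathsf P^{lj}_\omega$ be the law of the curve
$$x=c_0\sum_A\xi_Ab_A+c_0\lambda\sum_B\zeta_Bb_B. \tag{16}$$

Finally, put $\varrho(u)=\prod_a\exp(-u_a^2/(3\sigma^2))$ for a vector $u$ of any length. For scalar $u$ and $|x|\le1$, each derivative of $\varphi$ at $u-x$ is bounded by a multiple of $\varrho(u)$.

**Lemma 2** *Let $(l,j)$ be admissible, $q\ge1$ and $u\in\mathbb R^q$. Under $\mathsf P_\omega^{lj}$,*
$$\mathbb E\prod_{a\le q}\varphi(u_a-x(t_a))=G_1(t)+G_2(t),$$
*where, for all $\omega$ and all multi-indices $|\mu|\le m+1$,*
$$|\partial^\mu G_1|\le C_q\,\varrho(u)\,2^{l|\mu|},\qquad|\partial^\mu G_2|\le C_q\,\varrho(u)\,\lambda^2\,2^{j|\mu|}. \tag{17}$$

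**Proof.** We first show that, for every set $\mathcal D\subset\bigcup_a\mathcal A_a$,
$$\Big|\mathbb E\Big[\sin S_B\prod_{A\in\mathcal D}\xi_A\Big]\Big|\le CI^{-(k-1)/2}. \tag{18}$$
If $\mathcal D$ misses some $\mathcal A_a$, reversing all the signs in $\mathcal A_a$ shows that the expectation is zero.

Otherwise, choose $A_a\in\mathcal D\cap\mathcal A_a$ for each $a<k$. Regard $S_B$ as a function of $z=(\xi_{A_a})_{a<k}$, extended multi-affinely to $[-1,1]^{k-1}$. The average of $z_1\cdots z_{k-1}\sin S_B(z)$ over the vertices equals the average of $\partial_1\cdots\partial_{k-1}\sin S_B(z)$ over the cube. By the chain rule, this derivative is bounded by the sum, over the partitions of $\{1,\dots,k-1\}$, of the products $\prod_E|\partial_ES_B(z)|$ over the parts $E$.

For fixed $z$, the variable $\partial_ES_B(z)$ is a combination of at most $I^{k-1-|E|}$ distinct Walsh characters in the other signs. Its coefficients are at most $I^{-(k-1)/2}$ in absolute value, so its $L^2$ norm is at most $I^{-|E|/2}$. For Walsh polynomials of degree at most $k$, the $L^k$ norm is at most $(k-1)^{k/2}$ times the $L^2$ norm (Bonami, 1970). Hölder's inequality now gives (18).

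Write $\phi_a(y)=\varphi(u_a-y)=\phi_a(0)+\phi_a^e(y)+\phi_a^o(y)$, where $\phi_a^e$ is even and vanishes at zero, and $\phi_a^o$ is odd. The bumps in (16) have disjoint supports, so
$$\phi_a(x(t))=\phi_a\Big(c_0\sum_A\xi_Ab_A(t)\Big)+\sum_B\phi_a^e\big(c_0\lambda b_B(t)\big)+\sum_B\zeta_B\,\phi_a^o\big(c_0\lambda b_B(t)\big).$$
The derivatives of order $r\le m+1$ of these three terms are bounded by $C\varrho(u_a)$ times $2^{lr}$, $\lambda^22^{jr}$ and $\lambda2^{jr}$, respectively.

Expand the product over $a$. Let $G_1$ be the expectation of the product of the first terms, and $G_2$ the rest. Any product containing a second term, or two third terms, satisfies the bound for $G_2$ directly.

Each remaining product contains one third term and $q-1$ first terms. At a given $t$, its derivatives equal $\zeta_B$, for a single $B$, times a function of at most $q-1$ signs $\xi_A$. This function is bounded by $C_q\varrho(u)\lambda2^{j|\mu|}$. Expand it in Walsh characters, and replace $\zeta_B$ by its conditional mean $\sin S_B$. By (18), the expectation gains the factor $I^{-(k-1)/2}\le C\lambda$. This proves (17). □

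**Theorem 2** *Under (H6), there are constants $L_0$ and $c>0$ such that, for $L\ge L_0$, every estimator $\tilde\theta$ satisfies*
$$\sup_{\mathcal P}\mathbb E\|\tilde\theta-\theta\|^2\ge c\,(r_n+n^{-\rho}). \tag{19}$$
*The bound holds already for uniform design, $\mathcal N(0,\sigma^2)$ errors and $|X|\le1$. The term $r_n$ is obtained with independent subjects.*

**Proof.**

- **A family of models.**

Let $\mathcal L$ be a finite set of admissible pairs in which no value of $l$, and no value of $j$, is repeated. Put $w=1/|\mathcal L|$ if $\beta$ is an integer, and $w=1$ otherwise. Let $p_{lj}=w2^{-\beta l}$. For the sets chosen below, $\sum_{\mathcal L}p_{lj}\le1/2$.

Let the curves be i.i.d. with law
$$\sum_{\mathcal L}p_{lj}\,\mathsf P_\omega^{lj}+\Big(1-\sum_{\mathcal L}p_{lj}\Big)\delta_0, \tag{20}$$
where each pair has its own parameters and $\delta_0$ is the point mass at the zero curve.

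Consider the joint density of $q$ measurements at $u$, as a function of the times. We have $p_{lj}\lambda^2=w2^{-\beta j}$. By Lemma 2, this density is therefore a constant plus a sum of terms $G$. Each term is attached to a level $s$, with at most two terms per level, and satisfies
$$|\partial^\mu G|\le C_q\varrho(u)\,w\,2^{s(|\mu|-\beta)},\qquad|\mu|\le m+1.$$

Each term has $\beta$-norm at most $C_q\varrho(u)w$. If $\beta$ is an integer, the triangle inequality and the choice of $w$ bound the $\beta$-norm of the density by $C_q\varrho(u)$. If $\beta$ is not an integer, the same bound follows from
$$\sum_s\min\big(2^{s(m-\beta)},\,2^{s(m+1-\beta)}h\big)\le Ch^{\beta-m},\qquad 0<h\le1.$$

Integrating in $u$ gives (H3), and (H4)(i) when $\psi$ is a product of functions of at most linear growth. When $\psi$ is bounded, (H4)(ii) holds with $\nu$ the $\mathcal N(0,2\sigma^2)$ density. Assumptions (H1), (H2) and (H5) are clear. Hence all the models (20) belong to $\mathcal P$ once $L\ge L_0$.

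- **Sensitivity of the target.**

Fix $(l,j)\in\mathcal L$. Let $D_{lj}\asymp2^{(k-1)l+j}$ be its number of parameters, and put
$$\varepsilon_{lj}=p_{lj}\,\lambda\,I^{-(k-1)/2},\qquad\text{so that}\qquad\varepsilon_{lj}^2\asymp w^2\,2^{-(\beta+k-1)l-\beta j}.$$
For an index $v=(l,j,\mathbf A,B)$, let
$$e_v=2^{((k-1)l+j)/2}\,\chi_{A_1}\otimes\cdots\otimes\chi_{A_{k-1}}\otimes\chi_B,\qquad\theta_v=\langle\theta,e_v\rangle.$$
The functions $e_v$ are orthonormal over all pairs in $\mathcal L$, since different pairs have different $j$.

Both $b$ and $\chi$ are odd about $1/2$. Consequently, the component $\mathsf P_\omega^{lj}$ contributes
$$p_{lj}\,2^{-((k-1)l+j)/2}\,d(\lambda)\,\mathbb E[\xi_{\mathbf A}\sin S_B]$$
to $\theta_v$, where
$$d(\lambda)=\int_{[0,1]^k}\Psi\big(c_0b(s_1),\dots,c_0b(s_{k-1}),c_0\lambda b(s_k)\big)\prod_a\chi(s_a)\,ds.$$
Folding this integral onto $(0,1/2)^k$ turns its integrand into the integral of $\partial_1\cdots\partial_k\Psi$ over a centred box inside $[-c_0,c_0]^k$. Thus $|d(\lambda)|\ge c\lambda$.

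The other components of (20) do not involve $\omega_v$. Moreover,
$$\frac{\partial}{\partial\omega_v}\mathbb E[\xi_{\mathbf A}\sin S_B]=I^{-(k-1)/2}\,\mathbb E\cos S_B\ge\tfrac12I^{-(k-1)/2},$$
because $\mathbb ES_B^2\le1$. So $\partial\theta_v/\partial\omega_v$ has a constant sign, and
$$|\partial\theta_v/\partial\omega_v|\ge c\,\varepsilon_{lj}\,D_{lj}^{-1/2}. \tag{21}$$

- **Fisher information.**

The data of one subject have density $g_\omega(t,u)=\mathbb E\prod_{r\le N}\varphi(u_r-X(t_r))$, and $g_\omega\ge\frac12\prod_r\varphi(u_r)$. Let $\Gamma_B(\xi)$ be half the difference between the conditional means of $\prod_r\varphi(u_r-x(t_r))$ under $\mathsf P_\omega^{lj}$, given $\xi$ and $\zeta_B=1$, and given $\xi$ and $\zeta_B=-1$. Then
$$\frac{\partial g_\omega}{\partial\omega_v}=p_{lj}\,I^{-(k-1)/2}\,\mathbb E\big[\xi_{\mathbf A}\cos S_B\,\Gamma_B(\xi)\big].$$

We have $|\Gamma_B|\le C\lambda\varrho(u)$. Also, $\Gamma_B=0$ unless $B$ contains one of the $N$ times. The variables $\xi_{\mathbf A}$ are orthonormal, so Bessel's inequality gives
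$$\sum_{\mathbf A,B}(\partial g_\omega/\partial\omega_v)^2\le C\varepsilon_{lj}^2\,\varrho(u)^2.$$
The function $\varrho(u)^2/\prod_r\varphi(u_r)$ is integrable. Hence the diagonal entries $\mathcal I_v$ of the Fisher information of one subject satisfy
$$\sum_{\mathbf A,B}\mathcal I_v(\omega)\le C\varepsilon_{lj}^2. \tag{22}$$

- **The term $r_n$.**

Give the parameters independent priors with density $\cos^2(\pi\omega/2)$ on $[-1,1]$. With expectations taken also over the prior, the van Trees inequality (Gill & Levit, 1995) states that
$$\mathbb E\big(\langle\tilde\theta,e_v\rangle-\theta_v\big)^2\ge\frac{(\mathbb E\,\partial\theta_v/\partial\omega_v)^2}{n\,\mathbb E\,\mathcal I_v+\pi^2}.$$
Sum over $v$, and use (21), (22) and the convexity of $x\mapsto1/x$ within each pair. This yields
$$\sup_{\mathcal P}\mathbb E\|\tilde\theta-\theta\|^2\ge c\sum_{\mathcal L}\min\big(\varepsilon_{lj}^2,\,D_{lj}/n\big). \tag{23}$$
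We choose $\mathcal L$ so that $\varepsilon_{lj}^2\asymp D_{lj}/n$ for each of its pairs.

If $\beta>\beta_k$, take the single pair $l=j$ with $2^{(2\beta+2k-1)j}\asymp n$. Then (23) is of order $n^{-\gamma_2}$.

If $\beta<\beta_k$, take a single pair with $j=\lfloor l+(k-1)l/\beta\rfloor$. Then $\varepsilon_{lj}\asymp2^{-\beta j}$ and $D_{lj}\asymp\varepsilon_{lj}^{-(2/\gamma_1-2)}$. Choosing $l$ so that $\varepsilon_{lj}^2\asymp n^{-\gamma_1}$ makes (23) of order $n^{-\gamma_1}$.

If $\beta=\beta_k$, then $\beta+k-1=\beta(k-1)$ and $\gamma=\beta/(\beta+1)$. For an integer $S$, take all admissible pairs with $(k-1)l+j=S$. These correspond to $S/(2k-2)\le l\le S/k$, so $|\mathcal L|\asymp S$. For each of them, $D_{lj}\asymp2^S$ and $\varepsilon_{lj}^2\asymp w^22^{-\beta S}$. There are two subcases.

For $k\ge4$, the number $\beta_k$ is not an integer, so $w=1$. Taking $2^{(\beta+1)S}\asymp n$ makes (23) of order $n^{-\gamma}\log n$.

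For $k=3$, we have $\beta=2$ and $w\asymp1/S$. Taking $2^{3S}\asymp n/\log^2n$ makes (23) of order $S2^S/n\asymp n^{-2/3}(\log n)^{1/3}$.

- **The term $n^{-\rho}$.**

We may assume $\rho<1$, since otherwise $n^{-\rho}\le r_n$. Put $p=n^{-\rho}/2$. Let $(Y_i)$ be the stationary chain on $\{0,1\}$ that keeps its value with probability $e^{-1/n}$ and is otherwise redrawn from the Bernoulli($p$) law. Its mixing coefficients equal $p(1-p)e^{-j/n}$, which is at most $j^{-\rho}$.

In model 0, let $X_i=0$. In model 1, let $X_i(t)=(1-Y_i)c_0t$. After enlarging $L_0$, both models belong to $\mathcal P$. Their targets $\theta^0$ and $\theta^1$ differ by $(1-p)(\Psi(c_0t)-\Psi(0))$, whose norm is bounded below by (H6).

The event $Y_1=\dots=Y_n=1$ has probability at least $p/e$. The laws of the data therefore satisfy $\mathbb P_1\ge(p/e)\,\mathbb P_0$, and
$$\mathbb E_0\|\tilde\theta-\theta^0\|^2+\mathbb E_1\|\tilde\theta-\theta^1\|^2\ge\frac p{2e}\|\theta^1-\theta^0\|^2\ge cn^{-\rho}.$$
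This completes the proof. □

**Remark.** Under (20), the moment functions and the joint densities of the measurements are $\beta$-Hölder at every order $q$, with bounds that depend on $q$ but not on $n$. Assuming such smoothness at all orders would therefore not improve the rate.

### 3.3 The Minimax Rate and the Loss Incurred by Weighted Averages

The two bounds give our first main result.

**Theorem 3** *Let $k\ge3$ and $N\ge k$ be fixed, and let $\beta,\rho>0$. Under (H6), for $L\ge L_0$,*
$$\inf_{\tilde\theta}\ \sup_{\mathcal P}\ \mathbb E\|\tilde\theta-\theta\|^2\asymp r_n+n^{-\rho}, \tag{24}$$
*with $r_n$ given by (2). In particular, the rate equals that for independent subjects if and only if $\rho\ge\gamma$.*

**Proof.** Combine Theorems 1 and 2. For independent subjects, the left side of (11) is at most $C/n$, so their minimax rate is $r_n$. □

The second main result shows that no choice of kernel or weights in (5) attains $r_n$.

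**Theorem 4** *Let $\psi(u)=u_1\cdots u_k$, let $N\ge k$ be fixed, and let $L$ be sufficiently large. Every weighted average (5) satisfies*
$$\sup_{\mathcal P}\mathbb E\|\hat\Theta-M_k\|^2\ge c\,n^{-2\beta/(2\beta+k)}. \tag{25}$$
*This holds already for independent subjects, uniform design and Gaussian errors.*

**Proof.** Choose $j$ with $2^{(2\beta+k)j}\asymp n$, and put $p=2^{-\beta j}$. Let $x_\omega=\sum_A\omega_Ab_A$, where the sum runs over all dyadic intervals of length $2^{-j}$ and the $\omega_A$ are signs.

Let the curves be i.i.d., equal to $x_\omega$ with probability $p$ and to zero otherwise. Then $M_q=p\,x_\omega^{\otimes q}$, so these models belong to $\mathcal P$ for large $L$. We average the risk over independent symmetric signs $\omega_A$.

Fix the observation times. Fix also a point $t$ whose coordinates lie in distinct intervals $A_1,\dots,A_k$, and put $\bar b=\prod_ab_{A_a}(t_a)$. Collecting terms, write
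$$\hat\Theta(t)=w_0+\sum_{i}\sum_{|R|=k}w_{iR}\prod_{r\in R}U_{ir}.$$
Given the curves, the part of degree $k$ in the errors is orthogonal to the rest. The variance of $\hat\Theta(t)$ given $\omega$ is therefore at least $\sigma^{2k}\sum w_{iR}^2$.

Let $\mathcal H$ be the set of pairs $(i,R)$ for which the times $T_{ir}$, $r\in R$, place one point in each $A_a$. The bias is a polynomial in $\omega$. Its Walsh coefficient on $\omega_{A_1}\cdots\omega_{A_k}$ is $p\,(\sum_{\mathcal H}w_{iR}b_{iR}-\bar b)$, for certain numbers $|b_{iR}|\le1$. The averaged risk at $t$ is thus at least
$$p^2\Big(\sum_{\mathcal H}w_{iR}b_{iR}-\bar b\Big)^2+\sigma^{2k}\sum_{\mathcal H}w_{iR}^2\ \ge\ \frac{p^2\,\bar b^2}{1+|\mathcal H|\,p^2\sigma^{-2k}}.$$

Now average over the observation times. Since $p^2\,\mathbb E|\mathcal H|\le p^2nN^k2^{-jk}\le C$, Jensen's inequality bounds the expectation of the right side below by $cp^2\bar b^2$. Integrating over $t$ gives $cp^2\asymp n^{-2\beta/(2\beta+k)}$. □

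## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory, 39*, 930-945.

Berger, M., & Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier, 20*(2), 335-402.

Cai, T. T., & Yuan, M. (2010). *Nonparametric covariance function estimation for functional and longitudinal data*. Technical report.

Ghadermarzy, N., Plan, Y., & Yilmaz, Ö. (2019). Near-optimal sample complexity for convex tensor completion. *Information and Inference, 8*, 577-619.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli, 1*, 59-79.

Hall, P., & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

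Koltchinskii, V., Lounici, K., & Tsybakov, A. B. (2015). Estimation of low-rank covariance function. arXiv:1504.03009.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *Proceedings of Machine Learning Research, 40*, 1260-1285.

Meir, R., & Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research, 4*, 839-860.

Reade, J. B. (1983). Eigenvalues of positive definite kernels. *SIAM Journal on Mathematical Analysis, 14*, 152-157.

Soro, B., & Hili, O. (2012). Nonparametric estimation of a multiple order conditional within-subject covariance function for a continuous times univariate stochastic process. *C. R. Acad. Sci. Paris, Ser. I, 350*, 1055-1058.

Soro, B., Hili, O., & Diagana, Y. (2018). Asymptotic properties for weighted averages of longitudinal dependent data. *International Journal of Statistics and Probability, 7*(6). https://doi.org/10.5539/ijsp.v7n6p100

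Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics, 10*, 1040-1053.

Vandermeulen, R. A., & Ledent, A. (2021). Beyond smoothness: Incorporating low-rank analysis into nonparametric density estimation. *Advances in Neural Information Processing Systems, 34*.

Yan, S., & Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F. (2007). Asymptotic distributions of nonparametric regression estimators for longitudinal or functional data. *Journal of Multivariate Analysis, 98*, 40-56.

Yuan, M., & Zhang, C.-H. (2017). Incoherent tensor norms and their applications in higher order tensor completion. *IEEE Transactions on Information Theory, 63*, 6753-6766.

Zhang, X., & Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics, 44*, 2281-2321.
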